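\documentclass[11pt]{article}
\usepackage[margin=1.15in]{geometry}
\usepackage{amsmath,amssymb}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\OPT}{\operatorname{OPT}}
\newcommand{\bh}{\widehat{\beta}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\head}[1]{\par\medskip\noindent\textbf{#1}~~}
\newcommand{\pend}{\hfill$\blacksquare$\par\medskip}
\newcommand{\seeapp}{\head{Proof:}see the Appendix.\pend}

\begin{document}

\title{The exact price of truthfulness in least squares regression\\
when agents own data sets}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A regression model is often fitted to data pooled from several owners. Each owner
wants the common model to fit her own data, and under least squares she can gain by
misreporting her labels. If every owner holds one point, the accuracy that must be
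given up to remove this incentive without payments was recently determined: it is a
factor $p+1$ in the sum of squared residuals, where $p$ is the number of parameters.
The estimator that attains this factor can be manipulated by an owner of several
points.

This article determines the optimal factor for randomized estimators when owners hold
arbitrary data sets. With $n$ owners it is exactly $\min\{n,p+1\}$. For every public
design there is an estimator with this ratio under which honest reporting minimizes
each owner's expected squared loss, whatever the others report. No condition is
placed on the sizes, ranks or conditioning of the data sets. The construction trims
some owners, gives the others matrix weights, and adds one noise vector whose
variance cancels all incentives to lie at once. The resulting estimator is linear in
the labels and can be found by one semidefinite program. For well spread data sets
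the ratio drops to $O(\log p)$.

\bigskip
\noindent\textbf{Key words and phrases:} strategyproof regression, mechanism design
without payments, approximation ratio, optimal design, trimming, semidefinite
programming.

\medskip
\noindent\textbf{Running title:} truthful least squares for data set owners
\end{abstract}

\section{Introduction}

\head{Pooled least squares, the strategic setting}
There are $n$ agents. Agent $i$ owns a design matrix $X_i\in\R^{N_i\times p}$, which
is public, and a label vector $y_i\in\R^{N_i}$, which only she knows. Stack them into
$X$ and $y$. We assume that $X$ has rank $p$; otherwise, read $p$ as its rank. The
loss of agent $i$ and the total loss of a coefficient vector $\beta\in\R^p$ are
\begin{equation}
L_i(\beta)=\|y_i-X_i\beta\|^2,\qquad L(\beta)=\sum_{i=1}^nL_i(\beta).
\end{equation}
Put $A_i=X_i^\top X_i$ and $A=\sum_iA_i$. The least squares (LS) estimator
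$\bh=A^{-1}X^\top y$ minimizes $L$, and we write $\OPT(y)=L(\bh)$. Throughout,
$\|\cdot\|$ is the Euclidean norm of a vector or the spectral norm of a matrix, and
$\|\cdot\|_F$ is the Frobenius norm.

An analyst collects the labels and publishes one model for everybody. If the analyst
uses LS, an agent can pull the fit toward her own data by exaggerating her residuals.
The analyst would like an estimator that is \emph{truthful}, so that no agent can
lower her expected loss by lying, and whose expected total loss is a small multiple
of $\OPT(y)$. No money changes hands.

\head{Truthful regression, earlier work}
Strategyproof line fitting was studied in \cite{PP04}. The general learning problem,
including agents with several points, was formulated by Dekel, Fischer and Procaccia
\cite{DFP10}.

\emph{One point per agent.} Least absolute deviations regression is truthful
\cite{DFP10}. Chen, Podimata, Procaccia and Shah \cite{CPPS18} extended this to
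weighted and penalized versions, introduced the generalized resistant hyperplanes,
and proved that no deterministic truthful estimator has ratio below $2$. Huang, Pan,
Mitzenmacher, Tambe and Chen \cite{HPMTC26}, the work closest to ours, found the
optimal ratio. With $\tau_i$ the leverage of the point $x_i$, the estimator
\begin{equation}\label{lad}
\arg\min_{\beta}\ \sum_{i=1}^n\sqrt{\tau_i}\,|y_i-x_i^\top\beta|
\end{equation}
has ratio $p+1$, and no lottery over deterministic truthful estimators does better.

\emph{Several points per agent.} Much less is known. For the absolute loss,
\cite{DFP10} gave a truthful $3$-approximation for one-parameter models, and
conjectured that deterministic truthful estimators become dictatorial with two or more
parameters. For general models they turned to payments, as does \cite{CIL15} for
agents concerned with privacy. Lotteries over dictators give bounded ratios in some
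classification problems \cite{MPR12}. The design of truthful regression estimators for
agents with several points is among the questions left open in \cite{CPPS18}.

The two natural candidates both fail in our setting. Estimator (\ref{lad}) is
manipulable: if a constant is fitted to the labels $0,0,3$ of a single owner, she
receives $0$ and would rather report $1,1,1$. Letting one agent dictate the model is
truthful, but its ratio is unbounded, even if the dictator is chosen at random. To see
this, take $X_1=\operatorname{diag}(1,\varepsilon)$, $y_1=0$,
$X_2=\operatorname{diag}(\varepsilon,1)$ and $y_2=(\varepsilon,1)^\top$. Either
dictator causes a total loss above $1$, while $\OPT(y)\le2\varepsilon^2$. We know of no
published truthful estimator for data set owners with a bounded ratio when $p\ge2$.

This leaves three questions. \textbf{(i)} Can the ratio be bounded in terms of $p$
alone when agents own data sets? \textbf{(ii)} What is the best ratio, and how much
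larger is it than for single points? \textbf{(iii)} Can an optimal estimator be
computed?

The contributions of this article are as follows.
(i) The optimal ratio of randomized truthful estimators is exactly $\min\{n,p+1\}$, for
all $n$ and $p$ (Theorem 4.1). In the worst case, owners of arbitrary data sets
therefore cost no more than owners of single points.
(ii) For well spread data sets the dependence on $p$ is at most logarithmic
(Theorem 5.1).
(iii) An estimator with the optimal guarantee is given by one semidefinite program of
polynomial size, which involves the public design only (Section 6).

Section 2 defines the ratio and gives the lower bound. Section 3 introduces a family of
truthful estimators. Section 4 selects members of this family by trimming and weighting
and states the main theorem. Section 5 treats well spread data, Section 6 computation,
and Section 7 three examples. Section 8 discusses the scope of the results. The proofs
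are in the Appendix.

\section{A limit on the accuracy of truthful estimators}

\head{An accuracy measure}
Fix the design $(X_1,\dots,X_n)$. An \emph{estimator} $T$ assigns a random vector
$T(y)\in\R^p$ to each vector of reports $y$.

\head{Definition}
$T$ is \emph{truthful} (in expectation) if, for every $i$ and all $y,\tilde y$ that
differ only in block $i$,
\begin{equation}\label{truth}
\E\|y_i-X_iT(y)\|^2\le\E\|y_i-X_iT(\tilde y)\|^2 .
\end{equation}
Its \emph{ratio} is the least $\rho\ge1$ such that $\E L(T(y))\le\rho\OPT(y)$ for all
$y$. The \emph{price of truthfulness} $\rho^*(n,p)$ is the supremum, over designs with
$n$ agents and rank $p$, of the infimum of the ratios of truthful estimators.\pend

The expectations are over the randomness of $T$ only. The labels are arbitrary, and
(\ref{truth}) makes honesty a dominant strategy.

\head{A general lower bound}

\head{Theorem 2.1}
Let $1\le k\le\min\{n-1,p\}$. There is a design with $n$ agents and rank $p$ on which
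every truthful estimator has ratio at least $k+1$.
\seeapp

\head{Remarks 2.1}

\textbf{(i)} The theorem assumes no continuity or equivariance. Every row of the design
has coordinate sum one, so the bound also holds for models with an intercept.

\textbf{(ii)} The lower bound $p+1$ for single points and lotteries over deterministic
truthful estimators is in \cite{HPMTC26}, and we claim no novelty for that value. We
include a proof because we need the bound under the weaker requirement (\ref{truth})
and for every $n$. The proof is a discrete envelope argument, of the kind used to show
that efficient mechanisms cannot balance the budget \cite{GL79}. Our main task is the
matching upper bound.\pend

\section{Balanced weighted least squares}

\head{Two normalizations}
First, replace $\beta$ by $A^{1/2}\beta$, so that
\begin{equation}\label{norm}
X^\top X=\sum_iA_i=I,\qquad L(\beta)=\OPT(y)+\|\beta-\bh\|^2 .
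\end{equation}
Second, let the columns of $O_i$ be an orthonormal basis of the column space of $X_i$,
and replace $(X_i,y_i)$ by $(O_i^\top X_i,O_i^\top y_i)$. This subtracts the constant
$\min_\beta L_i(\beta)$ from $L_i$, so it affects neither incentives nor $\bh$. The
reduced design has $N'\le np$ rows. Its residual vector $r=y-X\bh$ lies in
$\mathcal R:=\ker X^\top$, and $\|r\|^2$ equals the \emph{between-agent sum of squares}
of the original data,
\begin{equation}\label{het}
H(y):=\OPT(y)-\sum_i\min_\beta L_i(\beta)\ \le\ \OPT(y).
\end{equation}
Both normalizations are in force unless we say otherwise. The symbols $L$, $\OPT$ and
$H$ continue to refer to the original data.

\head{Definition}
Let $W=\operatorname{diag}(W_1,\dots,W_n)$ have one positive semidefinite block per
agent, and suppose that $M:=X^\top WX$ is invertible. The weighted LS fit and its
residual sum of squares are
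\begin{equation}\label{wls}
b(y)=M^{-1}X^\top Wy,\qquad
S(y)=(y-Xb(y))^\top W(y-Xb(y))=y^\top Wy-b(y)^\top Mb(y).
\end{equation}
For a $p\times p$ matrix $\Sigma\succeq0$, define
\begin{equation}\label{est}
T_{W,\Sigma}(y)=b(y)+\sqrt{S(y)}\;\xi,\qquad \xi\sim N(0,\Sigma).
\end{equation}
Put $\lambda_i=\tr(A_i\Sigma)$. We call the pair $(W,\Sigma)$ \emph{balanced} if
\begin{equation}\label{bal}
X_iM^{-1}X_i^\top W_i=\lambda_iW_i\qquad\text{for every } i .
\end{equation}

\head{Truthfulness}

\head{Theorem 3.1}
Let $(W,\Sigma)$ be balanced. Whatever the others report, an agent $i$ who reports
$y_i+d$ in place of $y_i$ raises her expected loss under $T_{W,\Sigma}$ by exactly
$\lambda_i\,d^\top W_id$. In particular, $T_{W,\Sigma}$ is truthful.
\seeapp

\head{Remarks 3.1}

\textbf{(i)} The noise costs agent $i$ the amount $\lambda_iS(y)$, which acts like a
Groves payment \cite{G73}. It is known that variance can stand in for money under
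quadratic preferences \cite{KM09}. See also \cite{HR08} on money burning, and
\cite{CZK23}, where each agent receives data corrupted according to her disagreement
with the others.

\textbf{(ii)} The difficulty here is that all agents receive the same model, so one
noise vector must charge all of them correctly. Moreover, an agent with several points
has a different influence in different directions, while her charge has the single
rate $\lambda_i$. Condition (\ref{bal}) says that the estimator listens to her only in
directions where her influence equals that rate.\pend

\section{An optimal estimator based on trimming and weighting}

\head{Definition}
Fix positive numbers $c=(c_1,\dots,c_n)$. One may think of $c_i$ as a guess, made
before any label is seen, of the squared residual $\|r_i\|^2$ of agent $i$.

The \emph{trimming step} chooses the noise. Let $\Sigma$ attain
\begin{equation}\label{trim}
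v:=\max\big\{\tr\Sigma:\ \Sigma\succeq0,\ \tr(A_i\Sigma)\le c_i\text{ for all }i\big\},
\end{equation}
and let $\I=\{i:\tr(A_i\Sigma)=c_i\}$. Agents outside $\I$ are trimmed: we set
$W_i=0$ for them.

The \emph{weighting step} chooses $W_i\succeq0$, $i\in\I$, to maximize
\begin{equation}\label{weight}
\log\det\Big(\sum_{i\in\I}X_i^\top W_iX_i\Big)-\sum_{i\in\I}c_i\tr W_i .
\end{equation}
Write $T_c=T_{W,\Sigma}$, for any choice of maximizers.

Each program is classical on its own. Program (\ref{trim}) is the dual of an
E-optimal design problem \cite{P93}. Program (\ref{weight}) is a D-optimal design
problem, and its optimality conditions are those of John \cite{J48} and Kiefer and
Wolfowitz \cite{KW60}. Solving the second on the active constraints of the first, with
the same costs, is what produces a balanced pair.

\head{Existence and average accuracy}

\head{Lemma 4.1}
Both maxima are attained, and
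\begin{itemize}
\item[(i)] $0<v\le\sum_ic_i$;
\item[(ii)] $(W,\Sigma)$ is balanced, and $X_iM^{-1}X_i^\top\preceq c_iI$ for
$i\in\I$;
\item[(iii)] $vM\succeq I$.
\end{itemize}
\seeapp

From now on let $m=\min\{n-1,p\}$. The next lemma shows that $T_c$ is accurate when
the guesses $c_i$ are right on average.

\head{Lemma 4.2}
Let $r$ be a random vector in $\mathcal R$, independent of $\xi$, with
$\E\|r_i\|^2\le c_i$ for every $i$. Then
\[
\E\|T_c(r)\|^2\le m\sum_{i=1}^nc_i .
\]
\seeapp

\head{Worst case accuracy}
Estimating $c$ from the reports would create new incentives to lie. Instead we draw $c$
at random from a distribution that depends on the design only. To pass to a limit of
such mixtures, we work in a larger class.

A \emph{linear estimator} is one of the form $T(y)=Fy$, where $F=(F_1,\dots,F_n)$ is a
random $p\times N'$ matrix whose law does not depend on $y$, with $\E\|F\|_F^2<\infty$
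and $FX=I$ almost surely. Let $J_i$ be the matrix with $J_iy=y_i$, let
$\Pi=I-XX^\top$ be the projection onto $\mathcal R$, and set
\begin{equation}\label{VK}
V_i(F)=\E\big[F_i^\top X_i^\top(X_iF-J_i)\big],\qquad
K(F)=\Pi\,\E[F^\top F]\,\Pi .
\end{equation}

\head{Lemma 4.3}
\begin{itemize}
\item[(i)] A linear estimator is truthful if and only if $V_i(F)=0$ for every $i$.
\item[(ii)] A linear estimator satisfies $\E L(Fy)=\OPT(y)+r^\top K(F)\,r$, where
$r=y-X\bh$.
\item[(iii)] For every $T_{W,\Sigma}$ there is a linear estimator with the same output
distribution at each $y$.
\end{itemize}
\seeapp

We can now state the main result.

\head{Theorem 4.1}
For every design with $n$ agents and rank $p$ there is a truthful linear estimator $T$,
with Gaussian $F$, such that for all $y$
\begin{equation}\label{main}
\E L(T(y))\le\OPT(y)+\min\{n-1,p\}\,H(y).
\end{equation}
Consequently, for all $n,p\ge1$,
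\[
\rho^*(n,p)=\min\{n,\,p+1\}.
\]
\seeapp

\head{Remarks 4.1}

\textbf{(i)} Only disagreement between agents is amplified in (\ref{main}). Scatter
within a data set is not. If some $\beta$ minimizes every $L_i$, then $T(y)=\bh$
almost surely.

\textbf{(ii)} Since $F(sy+X\beta)=sFy+\beta$, the estimator is regression and scale
equivariant. Theorem 2.1 shows that giving up equivariance cannot improve the worst
case.

\textbf{(iii)} The proof shows that finite mixtures of the estimators $T_c$ satisfy
(\ref{main}) with $m+\varepsilon$ in place of $m$, for any $\varepsilon>0$. Such a
mixture stays truthful if the draw of $c$ is announced before the agents report.

\textbf{(iv)} A ridge penalty $\gamma\|\beta\|^2$, in the original coordinates, is the
loss of one more agent with design $\sqrt\gamma\,I$ and labels fixed at zero. The
penalized objective therefore has a truthful approximation with ratio
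$\min\{n,p\}+1$.\pend

\section{Prediction error bounds for well spread data sets}

The design in Theorem 2.1 gives different agents very different directions. When the
data sets overlap, the ratio is much smaller. In the original coordinates, define
\begin{equation}
\omega_i=\|X_iA^{-1}X_i^\top\|,\qquad D=\sum_{i=1}^n\omega_i .
\end{equation}
Thus $\omega_i$ is the largest share of the information about any one direction that
agent $i$ holds. We always have $1\le D\le\min\{n,p\}$.

\head{Theorem 5.1}
For every design there is a truthful linear estimator $T$ such that for all $y$
\[
\E\|X(T(y)-\bh)\|^2\le128\,D\ln(4p)\,H(y).
\]
Its ratio is at most $1+128D\ln(4p)$.
\seeapp

\head{Remarks 5.1}

\textbf{(i)} Let $N=\sum_iN_i$. If $A_i/N_i\preceq C A/N$ for all $i$, then $D\le C$,
and the ratio is $O(C\log(2p))$ for any number of agents. No lower bound on $A_i$ is
needed, so every agent may have fewer than $p$ points.

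\textbf{(ii)} The dependence on $D$ is optimal up to the logarithm. In the design of
Theorem 2.1, $k$ agents have $\omega_i\le1$. The remaining agents share one design
matrix, so their $\omega_i$ sum to at most one. Hence $D\le k+1$, while every truthful
estimator has ratio at least $k+1$.\pend

\section{Computation}

\head{Re-parametrization}
For a random matrix $F$, let $\Xi$ be the second moment matrix of the vector
$(1,\operatorname{vec}F)$. Its order is at most $1+np^2$. The quantities $V_i(F)$,
$K(F)$ and $\E\|FX-I\|_F^2$ are linear functions of $\Xi$. Conversely, every
$\Xi\succeq0$ with corner entry $\Xi_{00}=1$ is the moment matrix of a (possibly
degenerate) Gaussian $F$. By Lemma 4.3, a best truthful linear estimator for a given
design solves the semidefinite program
\begin{equation}\label{sdp}
\begin{aligned}
\text{minimize }\ \kappa\quad\text{subject to }\quad
&\Xi\succeq0,\quad\Xi_{00}=1,\quad\E\|FX-I\|_F^2=0,\\
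&V_i(F)=0\ \text{ for all } i,\quad K(F)\preceq\kappa I .
\end{aligned}
\end{equation}
Theorem 4.1 says that this program is always feasible and has value at most $m$.

\head{Pseudocode}

\textbf{(1)} Normalize the design and solve (\ref{sdp}).

\textbf{(2)} Collect the reduced labels, at most $p$ numbers from each agent.

\textbf{(3)} Draw a Gaussian $F$ with moment matrix $\Xi$ and publish $Fy$.

\head{Finite precision}
Exact truthfulness requires an exactly feasible point of (\ref{sdp}). With finite
precision, the incentive to lie can be made exponentially small.

\head{Proposition 6.1}
Given a rational design and $\varepsilon\in(0,1)$, one can compute, in time polynomial
in the input length and $\log(1/\varepsilon)$, the first two moments of a linear
estimator with the following properties. Its ratio is at most
$\min\{n,p+1\}+\varepsilon$, and (\ref{truth}) holds up to an additive error
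$\varepsilon\OPT(y)$.
\seeapp

\section{Illustrative examples}

\head{Example 7.1}
Suppose that agent $i$ owns one row $x_i^\top$. Then $W=I$, $\Sigma=I$ is balanced,
because both sides of (\ref{bal}) equal $\|x_i\|^2$. The estimator is
$\bh+\sqrt{H(y)}\,\xi$, and its expected loss is $\OPT(y)+pH(y)$. The same factor $p+1$
is known for volume sampling \cite{DW17}.

This rule does not extend to data sets. By (\ref{bal}), $W=I$ is balanced for some
$\Sigma$ only if the nonzero eigenvalues of each $A_i$ are all equal.

\head{Example 7.2}
Let $u_1,u_2,u_3$ be unit vectors in $\R^2$ with sum zero. Let $A_i$ have eigenvalue
$a$ along $u_i$ and eigenvalue $a'$ along its perpendicular, where $0<a'<a$ and
$a+a'=2/3$. For $c=(1,1,1)$ we may take $\Sigma=\frac32I$, and no agent is trimmed. The
weighting step gives $X_i^\top W_iX_i=\frac23a\,u_iu_i^\top$ and $M=aI$.

Let $\theta_i$ be the LS fit of agent $i$ alone, and put $s_i=u_i^\top\theta_i$. Then
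\[
T_c(y)=\frac23\sum_{i=1}^3s_iu_i+\sqrt{\frac a3}\;|s_1+s_2+s_3|\;\zeta,
\qquad\zeta\sim N(0,I).
\]
Each agent cares about both coordinates but is asked about only one. Here $v=3$ and
$\|W\|=2/3$, so inequality (\ref{pointwise}) in the Appendix gives ratio at most $3$.
No mixing over $c$ is needed.

\head{Example 7.3}
Trimming cannot be omitted. In unnormalized coordinates, let $X_1=I_2$ and
$X_2=(\varepsilon,0)$ with $0<\varepsilon<1$. Fix any $\Sigma\succ0$ and apply
(\ref{weight}) to both agents, with $c_i=\tr(A_i\Sigma)$. The result is balanced, with
$M=\operatorname{diag}(1/\Sigma_{11},1/\tr\Sigma)$. However, agent 2 alone determines
the first coefficient, and the ratio is $1+\varepsilon^{-2}$. The trimming step with
$c=(1,1)$ removes agent 2, and the ratio becomes $1+\varepsilon^2$.

\section{Concluding discussion}

For randomized estimators, the price of truthfulness in least squares is
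$\min\{n,p+1\}$. Allowing each agent an arbitrary data set leaves the worst case
factor $p+1$ of single points unchanged.

\head{The incentive notion}
Our agents minimize expected squared loss, act alone, and report before the noise is
drawn. The estimators need not be lotteries over deterministic truthful estimators, and
we make no claim about coalitions. For single points, (\ref{lad}) has both of these
stronger properties \cite{HPMTC26}. The conjecture of \cite{DFP10} concerns
deterministic estimators and the absolute loss, and it is not addressed here.

\head{Possible future work}
(a) Can the logarithm in Theorem 5.1 be removed? A ratio of $1+D$ would be consistent
with all the bounds above. (b) Program (\ref{sdp}) finds the best linear estimator for
a given design. For which designs is that estimator also best among all truthful
estimators?

\section*{Appendix: proofs of main results}

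\head{Proof of Theorem 2.1}

We use unnormalized coordinates. Let $q=n-k$, and let $e_1,\dots,e_p$ be the standard
basis. For $s\in\mathbb Z^{k+1}$ consider the following data.
\begin{itemize}
\item Agent $j\le k$ owns $q$ copies of the row $e_j^\top$, each with label $s_j$.
\item Agent 1 also owns the rows $e_{k+1}^\top,\dots,e_p^\top$, with labels zero.
\item Each of the last $q$ agents owns $k^2$ copies of the row
$(e_1+\dots+e_k)^\top/k$, each with label $-s_{k+1}/k$.
\end{itemize}
Call agent $j\le k$ group $j$, and call the last $q$ agents group $k+1$. Put
$z_j=\beta_j$ for $j\le k$ and $z_{k+1}=-\sum_{j\le k}\beta_j$, so that $\sum_jz_j=0$.
The total loss of group $j$, divided by $q$, is $(z_j-s_j)^2$. For $j=1$ there is the
additional term $\sum_{l>k}\beta_l^2/q$, which does not involve $s$. With
$t=\sum_js_j$, we have $\OPT/q=t^2/(k+1)$.

Let $T$ be truthful with finite ratio $\rho$. Let $U_j(s)$ be the expected loss of group
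$j$, divided by $q$, when $s$ is reported honestly. Then
\begin{equation}\label{Ubound}
U_j(s)\ge0,\qquad\sum_jU_j(s)\le\frac{\rho\,t^2}{k+1}.
\end{equation}

No group gains by misreporting its $s_j$. For $j\le k$ this is (\ref{truth}). The
members of group $k+1$ share one loss function. If they return from a common lie to the
truth one at a time, then by (\ref{truth}) no step increases its expectation.

Let $s^{(j)}$ be $s$ with its $j$th entry lowered by one. At $s^{(j)}$, group $j$ could
report $s_j$. Hence, with $z$ evaluated at the output of $T$ on $s$,
\[
U_j(s^{(j)})\le U_j(s)+2(\E z_j-s_j)+1 .
\]
Summing over $j$ and using $\sum_jz_j=0$ gives
\begin{equation}\label{step}
\sum_jU_j(s)\ge\sum_jU_j(s^{(j)})+2t-(k+1).
\end{equation}

Fix a positive integer $R$. Let $B_t$ be the set of $s$ with
$s_1,\dots,s_k\in\{1,\dots,R\}$ and $\sum_js_j=t$, and let $u(t)$ be the average of
$\sum_jU_j$ over $B_t$. The set $\{s^{(j)}:s\in B_t\}$ has the same size as $B_{t-1}$
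and contains all but at most a fraction $1/R$ of it. Averaging (\ref{step}) over $B_t$
and using (\ref{Ubound}), we get for $t\ge1$
\[
u(t)\ge u(t-1)+2t-(k+1)-\rho\,t^2/R .
\]
Sum over $t=1,\dots,t_0$ and use $u(0)\ge0$:
\[
\frac{\rho\,t_0^2}{k+1}\ge u(t_0)\ge t_0^2-kt_0-\rho\,t_0^3/R .
\]
Letting $R\to\infty$ and then $t_0\to\infty$ yields $\rho\ge k+1$.\pend

\head{Proof of Theorem 3.1}

Let $\tilde y$ be the vector of reports, with $\tilde y_i=y_i+d$. Since $\xi$ is
centered, the expected loss of agent $i$ is
\[
g(d)=\|y_i-X_ib(\tilde y)\|^2+\lambda_iS(\tilde y).
\]
By (\ref{wls}), the derivative of $b(\tilde y)$ in $d$ is $M^{-1}X_i^\top W_i$, and the
gradient of $S(\tilde y)$ in $d$ is $2W_i(\tilde y_i-X_ib(\tilde y))$. Therefore
\[
\nabla g(d)=2W_iX_iM^{-1}X_i^\top\big(X_ib(\tilde y)-y_i\big)
+2\lambda_iW_i\big(\tilde y_i-X_ib(\tilde y)\big).
\]
The transpose of (\ref{bal}) reads $W_iX_iM^{-1}X_i^\top=\lambda_iW_i$. So the terms in
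$b(\tilde y)$ cancel and $\nabla g(d)=2\lambda_iW_id$. Integrating gives
$g(d)=g(0)+\lambda_id^\top W_id$.\pend

\head{Proof of Lemma 4.1}

(i) By (\ref{norm}), every feasible $\Sigma$ in (\ref{trim}) has
$\tr\Sigma=\sum_i\tr(A_i\Sigma)\le\sum_ic_i$. So the feasible set is compact and the
maximum is attained. A small positive multiple of $I$ is strictly feasible, so $v>0$.

Strict feasibility also gives Lagrange multipliers $\mu_i\ge0$, with $\mu_i=0$ for
$i\notin\I$, such that
\[
v=\sup_{\Sigma'\succeq0}\Big\{\tr\Sigma'+\sum_i\mu_i\big(c_i-\tr(A_i\Sigma')\big)\Big\}.
\]
Since this supremum is finite, we conclude that
\begin{equation}\label{dual}
\sum_{i\in\I}\mu_iA_i\succeq I,\qquad\sum_{i\in\I}\mu_ic_i=v .
\end{equation}

(ii) By (\ref{dual}), the objective (\ref{weight}) is finite at $W_i=\mu_iI$. It is
upper semicontinuous and tends to $-\infty$ as $\sum_i\tr W_i\to\infty$. Hence it has a
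maximizer, and there $M\succ0$. The gradient in $W_i$ is $-C_i$, where
\[
C_i=c_iI-X_iM^{-1}X_i^\top .
\]
The variations $W_i+\epsilon ww^\top$, with $\epsilon\downarrow0$, show that
$C_i\succeq0$. The variations $(1\pm\epsilon)W_i$ show that $\tr(C_iW_i)=0$. Both
matrices are positive semidefinite, so $C_iW_i=0$. For $i\in\I$ we have
$c_i=\lambda_i$, and this is (\ref{bal}). For $i\notin\I$, (\ref{bal}) holds because
$W_i=0$.

(iii) The matrices $X_iM^{-1}X_i^\top$ and $M^{-1/2}A_iM^{-1/2}$ have the same nonzero
eigenvalues. So (ii) gives $A_i\preceq c_iM$ for $i\in\I$. By (\ref{dual}),
\[
I\preceq\sum_{i\in\I}\mu_iA_i\preceq\sum_{i\in\I}\mu_ic_iM=vM .
\]
\pend

\head{Proof of Lemma 4.2}

For fixed $r$, (\ref{wls}) and Lemma 4.1(iii) give
\begin{equation}\label{pointwise}
\E_\xi\|T_c(r)\|^2=\|b(r)\|^2+vS(r)
=v\,r^\top Wr-b(r)^\top(vM-I)\,b(r)\le v\,r^\top Wr .
\end{equation}
By Lemma 4.1(i), it remains to show that $\E\,r^\top Wr\le m$. For $i\in\I$ put
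\[
Q_i=M^{-1/2}X_i^\top W_iX_iM^{-1/2},\qquad h_i=c_i^{-1}M^{-1/2}X_i^\top r_i .
\]
Then $Q_i\succeq0$ and $\sum_{i\in\I}Q_i=I$. By Lemma 4.1(ii),
\[
\E\|h_i\|^2=c_i^{-2}\,\E\,r_i^\top X_iM^{-1}X_i^\top r_i
\le c_i^{-1}\E\|r_i\|^2\le1 .
\]
Applying (\ref{bal}) on both sides of $W_i$ gives $h_i^\top Q_ih_i=r_i^\top W_ir_i$.
Hence
\begin{equation}\label{povm}
\E\,r^\top Wr=\sum_{i\in\I}\E\,h_i^\top Q_ih_i .
\end{equation}

\emph{The bound $p$.} The $i$th term of (\ref{povm}) is at most $\|Q_i\|\le\tr Q_i$,
and these traces sum to $p$.

\emph{The bound $n-1$.} Regard the $h_i$ as elements of the Hilbert space of square
integrable random vectors, with $\langle f,g\rangle=\E f^\top g$. Their span has
dimension $d_0\le n-1$. This is clear if $|\I|<n$. If $|\I|=n$, it follows from
$\sum_ic_ih_i=M^{-1/2}X^\top r=0$.

Let $\phi_1,\dots,\phi_{d_0}$ be an orthonormal basis of the span. On the span, the form
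$f\mapsto\langle f,Q_if\rangle$ is positive semidefinite, so its value at a vector of
norm at most one is at most its trace. Thus
\[
\sum_{i\in\I}\langle h_i,Q_ih_i\rangle
\le\sum_{i\in\I}\sum_{l=1}^{d_0}\langle\phi_l,Q_i\phi_l\rangle
=\sum_{l=1}^{d_0}\langle\phi_l,\phi_l\rangle=d_0\le n-1 .
\]
\pend

\head{Proof of Lemma 4.3}

(i) Reporting $y_i+d$ changes the expected loss of agent $i$ by
\begin{equation}\label{gain}
\E\|X_iFy-y_i+X_iF_id\|^2-\E\|X_iFy-y_i\|^2=2d^\top V_i(F)y+\E\|X_iF_id\|^2 .
\end{equation}
This is nonnegative for all $d$ and $y$ exactly when $V_i(F)=0$.

(ii) Since $FX=I$, we have $Fy-\bh=Fr$. Now use (\ref{norm}) and $r=\Pi r$.

(iii) Let $G$ be a $p\times N'$ matrix with independent $N(0,\Sigma)$ columns, and put
\[
F=M^{-1}X^\top W+GW^{1/2}\big(I-XM^{-1}X^\top W\big).
\]
Then $FX=I$, and $Fy$ is Gaussian with mean $b(y)$ and covariance $S(y)\Sigma$.\pend

\head{Proof of Theorem 4.1}

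Let $\mathcal F$ be the class of finite mixtures of the linear estimators that
represent the $T_c$, $c\in(0,\infty)^n$. By Theorem 3.1 and Lemmas 4.1 and 4.3, every
member of $\mathcal F$ is a truthful linear estimator. If $\mathcal R=\{0\}$, any $T_c$
satisfies (\ref{main}), so assume that $\mathcal R\ne\{0\}$. View each $K(F)$ as a
symmetric operator on $\mathcal R$, and let
\[
\kappa=\inf_{F\in\mathcal F}\|K(F)\| .
\]

\textbf{(i)} \emph{We have $\kappa\le m$.}
The set $\{K(F):F\in\mathcal F\}$ is convex, and it is disjoint from the open convex set
$\{K:K\prec\kappa I\}$. So there is a symmetric operator $\Gamma\ne0$ on $\mathcal R$
such that
\[
\tr(\Gamma K(F))\ge\sup_{K\prec\kappa I}\tr(\Gamma K)
\qquad\text{for all }F\in\mathcal F .
\]
The supremum is finite only if $\Gamma\succeq0$, and then it equals $\kappa\tr\Gamma$.
Scale $\Gamma$ to have trace one.

Let $r$ be a centered Gaussian vector in $\mathcal R$ with covariance $\Gamma$. For
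$\epsilon>0$ put $c_i=\E\|r_i\|^2+\epsilon$, so that $\sum_ic_i=1+n\epsilon$. Let $F$
represent $T_c$ and be independent of $r$. By Lemma 4.2,
\[
\kappa\le\tr(\Gamma K(F))=\E\|Fr\|^2\le m(1+n\epsilon).
\]
Now let $\epsilon\to0$.

\textbf{(ii)} \emph{The bound is attained.}
Choose $F^{(l)}\in\mathcal F$ with $\|K(F^{(l)})\|\to\kappa$. Since
$I=XX^\top+\Pi$ and $F^{(l)}X=I$, we have
\[
\E\|F^{(l)}\|_F^2=p+\tr K(F^{(l)}),
\]
which is bounded in $l$. Pass to a subsequence along which the mean and covariance of
$\operatorname{vec}F^{(l)}$ converge, and let $F$ be Gaussian with the limiting mean and
covariance.

The quantities $\E\|FX-I\|_F^2$, $V_i(F)$ and $K(F)$ are continuous functions of the
first two moments. Hence $FX=I$ almost surely, $V_i(F)=0$ for all $i$, and
$\|K(F)\|=\kappa\le m$. By Lemma 4.3, $T(y)=Fy$ is truthful and
\[
\E L(T(y))\le\OPT(y)+m\|r\|^2=\OPT(y)+mH(y).
\]

\textbf{(iii)} \emph{The value of $\rho^*$.}
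By (\ref{het}) and (\ref{main}), $\rho^*(n,p)\le m+1=\min\{n,p+1\}$. For $n\ge2$,
Theorem 2.1 with $k=m$ gives the reverse inequality. For $n=1$ it is trivial.\pend

\head{Proof of Theorem 5.1}

We sample agents in the way that rows are sampled by leverage in \cite{DMM06}, and then
apply Theorem 4.1. We use the matrix Chernoff inequality \cite[Theorem 1.1]{T12} in the
following form. If $Y_j$ are finitely many independent $p\times p$ matrices with
$0\preceq Y_j\preceq I/\ell$ and $\sum_j\E Y_j=I$, then
\[
P\Big(\lambda_{\min}\Big(\sum_jY_j\Big)\le\tfrac12\Big)\le p\,e^{-\ell/8}.
\]

Under (\ref{norm}), $\omega_i=\|A_i\|$. Discard the agents with $A_i=0$. Put
$\ell=8\ln(4p)$ and $q_i=\min\{1,\ell\omega_i\}$. Form a set $Z$ by including each $i$
independently with probability $q_i$, and let $A_Z=\sum_{i\in Z}A_i/q_i$. Then
$\E A_Z=I$.

The summands with $q_i<1$ have norm at most $1/\ell$. Those with $q_i=1$ are
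deterministic and can be split into pieces of norm at most $1/\ell$. So
$A_Z\succeq I/2$ with probability at least $3/4$. By Markov's inequality,
$|Z|\le4\ell D$ with probability at least $3/4$. From now on, draw $Z$ conditionally on
both events. Their intersection has probability at least $1/2$, so now
$P(i\in Z)\le2q_i$.

Given $Z$, let $T$ be the estimator of Theorem 4.1 for the data
$(X_i/\sqrt{q_i},\,y_i/\sqrt{q_i})$, $i\in Z$. It is truthful, because $Z$ does not
depend on the reports, rescaling a loss does not change preferences, and agents outside
$Z$ have no influence.

Let $L_Z(\beta)=\sum_{i\in Z}\|y_i-X_i\beta\|^2/q_i$, computed from the reduced data,
and let $\beta_Z$ be its minimizer. Write $\|x\|_Z^2=x^\top A_Zx$. Then
\[
\E\big[\|T(y)-\beta_Z\|_Z^2\mid Z\big]\le(|Z|-1)L_Z(\beta_Z),\qquad
L_Z(\beta_Z)+\|\beta_Z-\bh\|_Z^2=L_Z(\bh).
\]
By the Minkowski and Cauchy--Schwarz inequalities,
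\[
\E\big[\|T(y)-\bh\|_Z^2\mid Z\big]
\le\Big(\sqrt{(|Z|-1)L_Z(\beta_Z)}+\|\beta_Z-\bh\|_Z\Big)^2\le|Z|\,L_Z(\bh).
\]
Finally, $\|x\|^2\le2\|x\|_Z^2$, $|Z|\le4\ell D$ and $\E L_Z(\bh)\le2H(y)$. Together
these give
\[
\E\|T(y)-\bh\|^2\le16\,\ell D\,H(y)=128\,D\ln(4p)\,H(y).
\]
The bound on the ratio follows from (\ref{norm}) and (\ref{het}).\pend

\head{Proof of Proposition 6.1}

We use the original coordinates and labels, so that all data are rational. Formula
(\ref{gain}) remains valid. Write ``poly'' for a polynomial in the input length.

Let $P_i$ be the projection onto the column space of $X_i$. Let the rows of a rational
matrix $B$ form a basis of
$\{r:X^\top r=0,\ P_ir_i=r_i\text{ for all }i\}$. Consider the estimators
\[
F=A^{-1}X^\top+GB,\qquad G\text{ random}.
\]
They satisfy $FX=I$ and $F_i=F_iP_i$. Their excess loss is $r^\top Kr$, where
$r=y-X\bh$ and $K=\E[B^\top G^\top AGB]$. The estimator of Theorem 4.1 has this form,
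with $\|K\|\le m$, and therefore with $\E\|G\|_F^2\le2^{\rm poly}$.

Let $\Xi$ be the second moment matrix of $(1,\operatorname{vec}G)$. The function
\[
\psi(\Xi)=\max\{\|V_1\|,\dots,\|V_n\|,\|K\|-m\}
\]
is convex and $2^{\rm poly}$-Lipschitz. Its minimum over
$\{\Xi\succeq0:\Xi_{00}=1,\ \tr\Xi\le2^{\rm poly}\}$ is zero. This set is a
full-dimensional convex body in the free entries of $\Xi$, with explicit inner and
outer balls. So the ellipsoid method \cite{GLS88} finds a rational point of it with
$\psi\le\delta$, in time polynomial in the input length and $\log(1/\delta)$.

Use the corresponding estimator with probability $1-\delta$, and LS with probability
$\delta$. For LS we have $K=0$, $\|V_i\|\le1$ and $X_iF_i=X_iA^{-1}X_i^\top$. Let
$\sigma=2^{-\rm poly}$ be a lower bound on the nonzero eigenvalues of all the matrices
$X_iA^{-1}X_i^\top$. The mixture has $\|K\|\le m+\delta$ and $\|V_i\|\le2\delta$.

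Also $V_iX=0$ and $V_i=P_iV_i$. By (\ref{gain}), a lie $d$ therefore changes the
expected loss of agent $i$ by at least
\[
-4\delta\|P_id\|\,\|r\|+\delta\sigma^2\|P_id\|^2\ \ge\ -4\delta\sigma^{-2}\OPT(y).
\]
Take $\delta=\varepsilon\sigma^2/4$.\pend

\end{document}
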